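# A SQUARE-ROOT HARDNESS BOUND FOR THE DENSEST K-SUBGRAPH PROBLEM WITH k = n/c

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Densest $k$-Subgraph problem (DSP) asks for $k$ vertices of an $n$-vertex graph that induce as many edges as possible. When $n=ck$, Billionnet and Roupin obtain the approximation ratio $\frac{8}{9c}$ by linear programming. We prove that, for every fixed integer $c\ge 2\cdot10^5$, no polynomial-time algorithm achieves the ratio $100\sqrt{\ln c/c}$, even on bipartite graphs, unless SAT instances of size $N$ can be solved in time $2^{O(N^\zeta)}$ for every $\zeta>0$. Earlier bounds tending to zero with $1/c$ rested on the Small-Set Expansion Hypothesis or on average-case hypotheses. The proof is a deterministic construction of a quasi-random PCP in which the honest answers are close to the values of a random affine function on $\mathbb F_p$. For weighted $r$-uniform hypergraphs with fixed $r\ge c\ge2$, we show that the best ratio is $\Theta(r/c^{r-1})$, under the randomized version of the same assumption.

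**Keywords:** Approximation, Complexity, Densest subgraph, Quasi-random PCP, Gowers norms.

## 1. Introduction

Let $G$ be an undirected graph with $n$ vertices and let $k\le n$. The DENSEST $k$-SUBGRAPH problem (DSP) is to choose $k$ vertices so as to maximize the number of induced edges. An algorithm has *ratio* $\varrho\le1$ if it always finds at least $\varrho$ times the optimal number. We study the best ratio as a function of $c=n/k$, which is a fixed integer throughout.

All known ratios for large $c$ are close to $1/c$. The greedy algorithm gives about $\frac1{2c}$ (Asahiro et al. 2000). Billionnet and Roupin (2008) round a linear program deterministically and obtain $\frac8{9c}$. They conjecture that this approach cannot pass $1/c$. Semidefinite programming does pass it (Feige and Langberg 2001), but the best ratio known is only $\Omega(\log c/c)$ (Ghoshal and Lee 2022). One would therefore like to know whether every efficient algorithm must lose a power of $c$.

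Ghoshal and Lee prove that $\log c/c$ is the optimal order under the Small-Set Expansion Hypothesis of Raghavendra and Steurer (2010). That hypothesis is itself a statement on the hardness of finding small dense sets. Much less has been derived from the hardness of SAT. Khot (2006) rules out an approximation scheme if NP has no randomized subexponential algorithms. Rashkovits (2026), relying on a recent preprint on sparsest cut, obtains NP-hardness of some ratio below 1 for $c=2$. Manurangsi (2017) obtains an almost polynomial gap under the Exponential Time Hypothesis, but $c$ is unbounded in his instances. For fixed $c$, we know of no earlier bound from the hardness of SAT that decreases like a power of $c$.

We use the following assumption, which follows from the Exponential Time Hypothesis and from Khot's assumption.

**(H)** *For some $\zeta>0$, no deterministic algorithm decides the satisfiability of formulas $\mathcal I$ in time $2^{O(|\mathcal I|^\zeta)}$.*

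Our contribution is to show that (H) excludes the ratio $100\sqrt{\ln c/c}$. Thus the loss of the linear programming algorithm is, up to a logarithmic factor, at most the square of the loss that is unavoidable. This follows from a more general statement. Given a list of $p$-tuples of vertices, it is hard under (H) to distinguish two cases. In the first, some labeling turns a random tuple into nearly a random affine function on $\mathbb F_p$. In the second, the $p$ labels are nearly independent under every labeling.

Section 2 recalls earlier reductions and the tools that we need. Section 3 contains the construction, the general statement (Theorem 3.7) and the bound for DSP (Corollary 3.8). Section 4 treats hypergraphs, where we also give a matching algorithm, and compares the known bounds. Section 5 concludes.

## 2. Hardness approaches

Feige (2002) reduces a constraint system to DSP through its incidence graph. A good assignment gives a small set of variables containing many constraints. For a random system no such set exists, which leads to average-case hardness (see also Alon et al. 2011) and to integrality gaps (Bhaskara et al. 2012). Worst-case systems lack this property. In particular, the NP-hardness theorem of Chan (2016) for pairwise independent linear predicates says nothing about sets of variables that ignore the predicate.

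Khot (2006) introduced *quasi-random PCPs* to meet this difficulty. With $q$ queries, his reduction distinguishes whether half of the proof can contain about a fraction $2^{-q+1}$ of the tuples or only about $2^{-q}$. The gap is a factor 2. For sets of density $1/p$ and $p$ queries, ours will be $p^{-2}$ against $p^{-p}$. Like Khot, we start from the minimum distance of a code.

**Theorem 2.1** (Cheng and Wan 2012; see also Austrin and Khot 2014). *Fix a finite field and $C>1$. Given a linear code and an integer $w\ge 1$, it is NP-hard under deterministic reductions to distinguish minimum distance at most $w$ from minimum distance greater than $Cw$.*

**Corollary 2.2.** *Fix a prime $p$ and $0<\eta<1$. From a formula $\mathcal I$ one can compute in polynomial time vectors $\mathbf g_1,\dots,\mathbf g_M$ spanning a space $\mathbb F_p^d$ with the following properties. If $\mathcal I$ is satisfiable, some nonzero linear form is nonzero on at most $\eta M$ of them. Otherwise, every nonzero linear form is nonzero on at least $M/6$ of them.*

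*Proof.* Take $C=2/\eta$. From a sample space of polynomial size, select coordinates of the code pairwise independently, with a probability between $1/(Cw)$ and $2/(Cw)$. A word of weight at most $w$ is hit with probability at most $\eta$. By the second moment inequality, a word of weight at least $Cw$ is hit with probability at least $1/2$.

Take also a polynomial list of linear forms, at least a third of which are nonzero on any nonzero word. A Reed–Solomon code concatenated with a Hadamard code provides one. For each selection and each form, encode a message, set the unselected coordinates to zero, and apply the form. These linear functions of the message are the $\mathbf g_L$. No nonzero message is annihilated by all of them, so they span. □

We use four standard tools.

*Gowers norms* (Gowers 2001, Tao and Vu 2006, Chapter 11). Let $V$ be a finite $\mathbb F_p$-vector space with subspaces $W_1,\dots,W_i$. For a real function $f$, put $\Delta_vf(y)=f(y)f(y+v)$ and
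$$[f;W_1,\dots,W_i]_V=\mathbb E_{y\in V,\,v_j\in W_j}\,\Delta_{v_1}\cdots\Delta_{v_i}f(y),\qquad \|f\|_{U^i(V)}^{2^i}=[f;V,\dots,V]_V .$$
For each $j$, the bracket is a mean square of averages over cosets of $W_j$. This gives the first of the following facts.

**[A]** The bracket does not decrease when some $W_j$ is replaced by a subspace of it.

**[B]** $\|f\|_{U^2(V)}^4=\sum_\chi|\hat f(\chi)|^4$. For complex $f$ we take this as the definition.

**[C]** If all $|f_\lambda|\le1$, then $\big|\mathbb E_{a,b\in V}\prod_{\lambda\in\mathbb F_p}f_\lambda(a+\lambda b)\big|\le\min_\lambda\|f_\lambda\|_{U^{p-1}(V)}$.

These norms were brought into PCP constructions by Samorodnitsky and Trevisan (2009).

*Linearity testing* (Blum et al. 1993). A map between finite abelian groups that fails to be additive on a fraction $\gamma$ of the pairs differs from some homomorphism on a fraction $O(\gamma)$ of its domain.

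*Distance of multilinear forms.* A nonzero multilinear form in $D$ vectors over a finite field $K$ is nonzero on at least a fraction $(1-1/|K|)^D\ge2^{-D}$ of its inputs.

*Maximal correlation.* The maximal correlation of $(y,y')$ is the supremum of $\mathbb E\,\varphi(y)\varphi'(y')$ over functions of mean 0 and variance 1. It is unchanged when the pair is replaced by a sequence of independent copies (Witsenhausen 1975).

## 3. A deterministic reduction to DSP

The main result (Theorem 3.7) is obtained as follows. The vertices are elements of a vector space, and a tuple is a line $(a+\lambda b)_{\lambda\in\mathbb F_p}$, perturbed by a few of the vectors $\mathbf g_L$. A linear form that vanishes on most $\mathbf g_L$ gives the desired labeling.

The line is a sum of many independent elementary lines. A few of them lie in subspaces that test the formula. When the formula is unsatisfiable, these allow us to resample a bounded number of summands of each vertex almost without changing any correlation (Lemmas 3.1 to 3.4). The remaining elementary lines hide the tests, so that two vertices of an elementary line have small maximal correlation (Lemma 3.5). This allows us to resample all the summands (Lemma 3.6), after which the vertices are independent.

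**Notation 1.** Let $p$ be an odd prime, $F=\mathbb F_p$, $s=p-1$ and $\psi(a)=\exp(2\pi\mathrm i a/p)$. Let $K$ be a finite extension of $F$, with trace $\mathrm{Tr}:K\to F$, and let $D=3D'$ be a positive multiple of 3. Given the vectors of Corollary 2.2, put
$$\Gamma=K^d,\qquad m=\lceil (M+1)^{1/D'}\rceil,\qquad X=(K^{Dm})^D .$$
An element $x=(x_1,\dots,x_D)$ of $X$ is a *point*. Subspaces of $\Gamma$ are taken over $F$. We write $\mathbf e$ for the random vector $\theta\mathbf g_L$, where $\theta\in K$ and $L\le M$ are uniform.

By expanding a form in a basis of $K$ over $F$, we see that if $\mathcal I$ is unsatisfiable, then
$$\Pr[\mathrm{Tr}\,\ell(\mathbf e)\neq0]\ge\tfrac1{12}\quad\text{for every nonzero $K$-linear form $\ell$ on $\Gamma$.}\tag{1}$$

We first describe $\Gamma$ by an alternating map and by relations of bounded length.

**Lemma 3.1.** *There are $t_0$ and $\gamma_0>0$, depending only on $D$, for which one can construct an alternating $K$-multilinear map $\Phi:X\to\Gamma$ and a random list $\mathcal R$ of at most $t_0$ points such that:*

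(i) *each $\theta\mathbf g_L$ is the sum of $\Phi$ over an explicit list of at most $t_0$ points;*

(ii) $\sum_{x\in\mathcal R}\Phi(x)=0$ *always;*

(iii) *if an alternating $K$-multilinear form $Q$ is not equal to $\ell\circ\Phi$ for any $K$-linear form $\ell$, then $\mathrm{Tr}\sum_{x\in\mathcal R}Q(x)\ne0$ with probability at least $\gamma_0$.*

*Proof.* For this proof, pad the $\mathbf g_L$ with zero vectors and index them by $\{1,\dots,m\}^{D'}$. Let $H$ be a square matrix whose rows span their linear relations. Since a zero vector is present, we may assume that some entry $H_{I_0J_0}$ is 1.

Write the arguments of a multilinear map $Q$ on $(K^m)^D$ as three groups $(u,v,w)$ of $D'$ vectors. A multi-index also stands for the corresponding group of unit vectors, and $H(u,v)$ is the multilinear extension of $H$. Consider the shift of $K^m$ that sends each unit vector to the preceding one, and the first to 0. Let $\sigma_j$ be the operator on maps $Q$ that applies this shift to both $v_j$ and $w_j$. The $\sigma_j$ commute and are nilpotent. Hence $\partial=\prod_j(1-\sigma_j)$ has the inverse $\prod_j(1+\sigma_j+\sigma_j^2+\cdots)$.

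For a family $\pi=(\pi_L)$ in $K$ or in $\Gamma$, define $Q_\pi$ by $\partial Q_\pi(I,J,L)=H_{IJ}\pi_L$. With $\mathbf m=(m,\dots,m)$, the formula for the inverse gives $Q_\pi(I,\mathbf m,\mathbf m)=\sum_JH_{IJ}\pi_J$. Therefore the two identities
$$\partial Q(u,v,w)-H(u,v)\,\partial Q(I_0,J_0,w)=0,\qquad Q(u,\mathbf m,\mathbf m)=0\tag{2}$$
hold exactly when $Q=Q_\pi$ for some $\pi$ with $H\pi=0$. In particular $\Psi=Q_{\mathbf g}$ satisfies (2), and every $K$-valued solution has the form $\ell\circ\Psi$. Also $\mathbf g_L=\partial\Psi(I_0,J_0,L)$.

Cut $K^{Dm}$ into $D$ blocks $K^m$, and let $x_j^{(l)}$ be the $l$-th block of $x_j$. Define
$$\Phi(x)=\sum_{\tau\in S_D}\mathrm{sgn}(\tau)\,\Psi\big(x^{(1)}_{\tau(1)},\dots,x^{(D)}_{\tau(D)}\big).$$
Embed $(K^m)^D$ in $X$ by placing the $l$-th vector in the $l$-th block. Then $\Phi$ is alternating and extends $\Psi$. Since scalars can be absorbed into an argument, (i) follows. For each non-injective map $\iota$ from $\{1,\dots,D\}$ to itself, $Q=\Phi$ also satisfies
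$$Q(x)=0\quad\text{whenever each $x_l$ lies in block $\iota(l)$.}\tag{3}$$
An alternating form satisfying (3) is determined by its restriction to $(K^m)^D$. So if it also satisfies (2), it equals some $\ell\circ\Phi$.

To draw $\mathcal R$, choose uniformly one of the at most $D^D+2$ identities in (2) and (3). Choose its free vectors uniformly, and list the points occurring in it, with the coefficients absorbed. Then (ii) holds. If $Q$ violates an identity, the trace of its left side is a nonzero $F$-multilinear form in at most $D$ vectors. This gives (iii). □

The *span* of a list of points is the $F$-span of their images under $\Phi$. Step (3) below is the random self-reduction of Beaver and Feigenbaum (1990).

**Algorithm 1** (certificate of a point $x$). Output the following points.

(1) For each $l\le D$, a uniform point $y$, and the two points obtained by replacing $y_l$ by $v$ and by $y_l+v$, where $v$ is a uniform vector.

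(2) The *targets*: $x$, the points of a list $\mathcal R$, and the points representing a random $\mathbf e$ as in Lemma 3.1(i).

(3) For each target $z$, the $2^D$ points $(y_l+\epsilon_lz_l)_{l\le D}$ with $\epsilon\in\{0,1\}^D$, where $y$ is a new uniform point.

**Lemma 3.2.** *There is $\gamma>0$, depending only on $D$, with the following property. Suppose that $\mathcal I$ is unsatisfiable, and let $x\in X$ and $A:\Gamma\to F$. If $A$ is $F$-linear on the span of a certificate of $x$ with probability at least $1-\gamma$, and $\Pr[A(\mathbf e)\ne0]\le\frac1{50}$, then $A(\Phi(x))=0$.*

*Proof.* Implied constants depend only on $D$. By step (1), $A\circ\Phi$ is additive in each argument, except with probability $\gamma$.

Any function with this property is $O(\gamma)$-close to an $F$-multilinear form $B$, by induction on $D$. Indeed, for each $y_1$ let $B_{y_1}$ be the nearest multilinear form in the other arguments. Its distance is $O(\gamma)$ on average. By the distance of multilinear forms, $B_{y_1}+B_v=B_{y_1+v}$ except with probability $O(\gamma)$. Now apply linearity testing to $y_1\mapsto B_{y_1}$.

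The substitutions $(y_l,y_j)\mapsto(\theta y_l,\theta^{-1}y_j)$ and $(y_l,y_j)\mapsto(y_j,-y_l)$ preserve $\Phi$ and the uniform distribution. Each sends $B$ to a multilinear form at distance $O(\gamma)$, and so fixes $B$ if $\gamma$ is small. The first invariance shows that $B$ factors through the tensor product over $K$, so $B=\mathrm{Tr}\circ Q$ with $Q$ multilinear over $K$. The second shows that $Q$ is alternating, since $p$ is odd.

For a target $z$, the values $\Phi(z)$ and $B(z)$ are the same signed sum of the values of $\Phi$ and of $B$ at the points of step (3). Each of these points is uniform. Thus, with probability $1-O(\gamma)$, the map $A$ is linear on the span and $A(\Phi(z))=B(z)$ for every target $z$. We use this three times.

First, $\sum_{z\in\mathcal R}B(z)=A(0)=0$ with probability $1-O(\gamma)>1-\gamma_0$, so $Q=\ell\circ\Phi$ for some $\ell$. Second, $\mathrm{Tr}\,\ell(\mathbf e)=A(\mathbf e)$ with probability $1-O(\gamma)$, so $\ell=0$ by (1). Third, $A(\Phi(x))=B(x)=0$ with positive probability, and this equality involves no random choice. □

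A function $f$ on $\Gamma$ is *$\sigma$-smooth* if $\mathbb E_{\mathbf e}|f(y+\mathbf e)-f(y)|^2\le\sigma$ for every $y$. The next lemma produces such functions.

**Lemma 3.3.** *Let $f:\Gamma\to[-1,1]$, and let $z_0,\dots,z_\kappa$ be independent and identically distributed in $\Gamma$. Put $\bar f(y)=\mathbb E_{a\in F^\kappa}f(y+\sum_{j\ge1}a_jz_j)$. Then, for every $y$,*
$$\mathbb E_{z}\,|\bar f(y+z_0)-\bar f(y)|^2\le 2p/\kappa .$$

*Proof.* Fix the $z_j$ and view $f(y+\sum_{j\ge0}a_jz_j)$ as a function of independent uniform $a_0,\dots,a_\kappa$. Its conditional expectations given single $a_j$ have variances adding up to at most 1. By symmetry, the variance of $a_0\mapsto\bar f(y+a_0z_0)$ is at most $1/\kappa$ on average over $z$. Finally, any function $\varphi$ on $F$ satisfies $|\varphi(1)-\varphi(0)|^2\le2p\operatorname{Var}\varphi$. □

Lemma 3.2 excludes linear labelings. Since our lines have $p$ vertices, polynomials of higher degree must be excluded too. We do this by attaching certificates recursively.

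**Algorithm 2** (lists of order $1,\dots,s$). A list of order 1 consists of one uniform point. To draw a list of order $i+1$, draw a list of order $i$, called its *core*. With probability $1/2$, output the core. Otherwise *extend* it by appending an independent certificate of each of its points.

All these lists have length at most some $t=t(p,D)$.

**Notation 2.** Let $h:\Gamma\to[-1,1]$ be a random function. Let $V$ be the sum of the spans of $\kappa$ lists of order $i$, independent of each other and of $h$. We put
$$u_i(\kappa)=\max_{w\in\Gamma}\ \mathbb E\,\|h(w+\cdot)\|_{U^i(V)}^{2^i}.$$

**Lemma 3.4.** *Suppose that $\mathcal I$ is unsatisfiable and that $h$ is always $\sigma$-smooth. For $1\le i<s$, $\kappa'\ge1$ and $\varepsilon>0$, there is $\kappa=\kappa(p,D,\kappa',\varepsilon)$ such that*
$$u_{i+1}(\kappa)\le u_i(\kappa')+200\,p^24^p\sigma+\varepsilon .$$

It will be essential that the coefficient of $\sigma$ does not depend on $D$.

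*Proof.* Choose $b$ so that, among $b$ lists of order $i+1$, at least $\kappa'$ are unextended with probability at least $1-\varepsilon/2$. Take $J$ groups of $b$ lists, so $\kappa=Jb$, with $J$ to be chosen. Let $U_j$ be the sum of the spans of the cores of group $j$, and $W_j\supseteq U_j$ the sum of the spans of its full lists. Put
$$U=\sum_jU_j,\qquad V_j=U+W_1+\dots+W_j,\qquad V=V_J.$$
Fix $w$. Draw $v_1,\dots,v_{i-1}$ uniformly in $U$ and set $\tilde h=\Delta_{v_1}\cdots\Delta_{v_{i-1}}h(w+\cdot)$. This product of $2^{i-1}$ translates of $h$ is $4^p\sigma$-smooth. Let $y_j$ be uniform in $W_{j+1}+\dots+W_J$ and put
$$E_j=\mathbb E\,\|\tilde h(y_j+\cdot)\|^4_{U^2(V_j)}\in[0,1].$$
By **[A]**, it suffices to bound $E_J$.

*Choice of a group.* Condition on $h$, all the cores, $v_1,\dots,v_{i-1}$, the spaces $W_1,\dots,W_{j-1}$, and $y_j$. The coins and certificates of group $j$ remain fresh. For a character $\chi$ of $V_{j-1}$, define on all of $\Gamma$
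$$P_\chi(z)=\mathbb E_{v\in V_{j-1}}\tilde h(y_j+z+v)\overline{\chi(v)}.$$
A character of $V_j$ is a pair of characters of $V_{j-1}$ and $W_j$ that agree on the intersection. Hence **[B]** gives
$$E_{j-1}=\mathbb E\sum_\chi\mathbb E_{z\in W_j}|P_\chi(z)|^4,\qquad E_j=\mathbb E\sum_\chi\|P_\chi\|_{U^2(W_j)}^4 .$$
The defect $\delta_W(P)=\mathbb E_{z\in W}|P(z)|^4-\|P\|^4_{U^2(W)}$ is nonnegative, because $\sum|\hat P|^4\le\|P\|_2^4\le\|P\|_4^4$. So the $E_j$ are nonincreasing. From now on, $j$ is an index with $E_{j-1}-E_j\le1/J$, and we bound $E_{j-1}$.

The defect vanishes only if $P$ is a multiple of a character on $W$. By homogeneity and compactness, there is $C_1=C_1(p,bt)$ such that, whenever $\dim W\le bt$, one of the following holds:

(a) $\max_W|P|^4\le C_1\delta_W(P)$;

(b) $P(0)\neq0$, and $P/P(0)$ is within $1/p$ of a character at every element of $W$.

In both cases,
$$\mathbb E_{z\in W}|P(z)|^4\le C_1\delta_W(P)+4|P(0)|^4.\tag{4}$$

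*Characters that are nontrivial on $U_j$.* Under the conditioning above, put $\delta_\chi=\mathbb E_{W_j}\delta_{W_j}(P_\chi)$ and $s_\chi=\mathbb E_{\mathbf e}|P_\chi(\mathbf e)-P_\chi(0)|^2$. For $\chi$ nontrivial on $U_j$, we claim that
$$|P_\chi(0)|^4\le 2C_1\delta_\chi/\gamma\qquad\text{or}\qquad|P_\chi(0)|^2\le50p^2s_\chi .\tag{5}$$
Suppose that both fail. Define $A:\Gamma\to F$ by letting $\psi(A(z))$ be a $p$-th root of unity nearest to $P_\chi(z)/P_\chi(0)$. Distinct roots are at distance at least $4/p$. By Markov's inequality, $\Pr[A(\mathbf e)\ne0]\le1/50$. By the same inequality, (a) holds on $W_j$ with probability at most $\gamma/2$. In case (b), $A$ is linear on $W_j$.

Some core of group $j$ contains a point $x$ with $\chi(\Phi(x))\neq1$. Conditioning on the extension of this core shows that $A$ is linear on the span of a certificate of $x$ with probability at least $1-\gamma$. Lemma 3.2 gives $A(\Phi(x))=0$. But $\Phi(x)\in V_{j-1}$, so $P_\chi(\Phi(x))=\chi(\Phi(x))P_\chi(0)$. This contradiction proves (5).

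Parseval's identity gives $\sum_\chi s_\chi\le4^p\sigma$. Also $\mathbb E\sum_\chi\delta_\chi\le1/J$ and $|P_\chi|\le1$. By (4) and (5), these characters contribute to $E_{j-1}$ at most
$$C_1(1+8/\gamma)/J+200p^24^p\sigma.$$
Choose $J$ so that the first term is at most $\varepsilon/2$.

*Characters that are trivial on $U_j$.* Replace $|P_\chi|^4$ by $|P_\chi|^2$ and apply Parseval's identity. Since $y_j+z+v$ is uniform in $V$, the contribution is at most
$$\mathbb E\,[h(w+\cdot);U,\dots,U,U_j]_V,$$
with $i$ subspaces in the bracket. Condition on which lists are extended. Except with probability $\varepsilon/2$, group $j$ has $\kappa'$ unextended lists. Let $U'$ be the sum of the spans of the first $\kappa'$ of them. By **[A]**, we may replace all $i$ subspaces by $U'$. Moreover $V=U'+V'$, where $V'$ is spanned by the other lists and is independent of $U'$ and $h$. Averaging over a shift in $V'$ bounds the conditional expectation by $u_i(\kappa')$. □

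We now define the elementary lines. An *array* is a list of $t$ points, and its *sum* is the sum of their images under $\Phi$. Its $j$-th *column* consists of the $j$-th vectors of its points. Take a list of order $s$, pad it with zero points to length $t$, and multiply the first vector of each point by an independent uniform element of $F$. Call the law of this array $\mu_0$. Its sum is uniform in the span of the list. Let $\mu_j$ be the law obtained by then replacing the first $j$ columns by uniform ones. In particular $\mu_D$ is uniform.

**Algorithm 3** (elementary line). Let $\delta\le1/4$ be the inverse of an integer. Choose a *type* $j\in\{0,\dots,D+1\}$ with probability $\omega_j$, where $\omega_j=\delta^{D+1-j}$ for $j\le D$, so that $\omega_{D+1}\ge1-2\delta$. Output $(y_\lambda)_{\lambda\in F}$ as follows.

* *Type 0.* Draw a list of order $s$ and uniform elements $a,b$ of its span. Set $y_\lambda=a+\lambda b$.
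* *Type $j$, $1\le j\le D$.* Draw an array from $\mu_{j-1}$, a uniform column $v$ and a uniform $\lambda_0\in F$. Add $(\lambda-\lambda_0)v$ to column $j$, and let $y_\lambda$ be the sum of the resulting array.
* *Type $D+1$.* Take the sum of $t$ independent tuples of the form
$$\big(\Phi(x_1+\lambda\theta_1v,\dots,x_D+\lambda\theta_Dv)\big)_{\lambda\in F},\tag{6}$$
where $x\in X$, $\theta\in K^D$ and $v\in K^{Dm}$ are uniform.

In every case $y_\lambda$ is affine in $\lambda$. For (6), this is where alternation is needed: all terms containing $v$ twice vanish. The use of low-rank tensors to obtain expanding families of lines is suggested by the complexes of Golowich (2023).

**Lemma 3.5.** *All the $y_\lambda$ have the same law $\nu$. If $|K|\ge1/\delta$, then for $\lambda\ne\lambda'$ the maximal correlation of $(y_\lambda,y_{\lambda'})$ is at most $\rho=5pD\sqrt\delta$.*

*Proof.* Let $\nu_j$ be the law of the sum under $\mu_j$. For type $j\in\{1,\dots,D\}$, given $\lambda_0$, the law of $y_\lambda$ is $\nu_{j-1}$ if $\lambda=\lambda_0$ and $\nu_j$ otherwise. So $\nu$ does not depend on $\lambda$, and $\nu\ge\omega_{j+1}\nu_j/p$ for $0\le j\le D$.

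Let $\varphi,\varphi'$ have mean 0 and variance 1 under $\nu$. Their second moments under $\nu_j$ are at most $p/\omega_{j+1}$. By the Cauchy–Schwarz inequality, type 0 contributes at most $p\omega_0/\omega_1=p\delta$ to $\mathbb E\,\varphi(y_\lambda)\varphi'(y_{\lambda'})$. For type $j\in\{1,\dots,D\}$, at least one of $\lambda,\lambda'$ differs from $\lambda_0$. The contribution is therefore at most $p\sqrt{\omega_j/\omega_{j+1}}\le p\sqrt{2\delta}$.

In (6), the points of $X$ at $\lambda$ and $\lambda'$ form one step of a random walk on the group $X$, with increment distributed as $\theta\otimes v$. A nontrivial character is given by a nonzero matrix $Z$, and its eigenvalue is $\Pr[\theta^{\mathsf T}Z=0]\le1/|K|$. Hence, for type $D+1$, the maximal correlation is at most $1/|K|\le\delta$. Finally, $\omega_{D+1}|\mathbb E_{\nu_D}\varphi|\le\sqrt{2\delta}$, because $\varphi$ has mean zero and $\nu-\omega_{D+1}\nu_D$ has mass at most $2\delta$. The same holds for $\varphi'$. So this type contributes at most $4\delta+\delta$. The total is at most $\rho$. □

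The last lemma is in the spirit of the invariance principle (Mossel et al. 2010). It assumes no hypercontractivity, and its error depends only logarithmically on the noise rate. For a function of $N$ independent variables of law $\nu$, let $T_\beta$ denote the average over resampling each variable independently with probability $1-e^{-\beta}$.

**Lemma 3.6.** *Let $(y_\lambda)_{\lambda\in F}$ have common law $\nu$ and pairwise maximal correlations at most $\rho$. Take $N$ independent copies, and let $\mathbf y_\lambda$ be the sequence of their $\lambda$-th entries. For symmetric functions $f_\lambda$ with values in $[-1,1]$, and $0<\beta_0\le1$,*
$$\Big|\mathbb E\prod_\lambda T_{\beta_0}f_\lambda(\mathbf y_\lambda)-\prod_\lambda\mathbb Ef_\lambda\Big|=O_p\Big(\rho\big(1+\ln\tfrac1{\beta_0}\big)+\frac1{\sqrt{\beta_0N}}\Big).$$

*Proof.* Put $g_\lambda=T_\beta f_\lambda$ and $\Theta(\beta)=\mathbb E\prod_\lambda g_\lambda(\mathbf y_\lambda)$, so that $\Theta(\infty)=\prod\mathbb Ef_\lambda$. Let $\mathbb E_j$ average over the $j$-th variable, and let $\nabla_j=1-\mathbb E_j$. These are commuting orthogonal projections, and $T_\beta=\exp(-\beta\sum_j\nabla_j)$. By symmetry,
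$$\|\nabla_jg_\lambda\|_2^2\le\frac1N\max_{q\ge1}qe^{-2\beta q}\le\iota:=\frac{e^{-\beta}}{\beta N}.$$
Differentiating gives
$$\Theta'(\beta)=-\sum_{\lambda}\sum_{j}\mathbb E\Big[\nabla_jg_\lambda\prod_{\lambda'\ne\lambda}(\mathbb E_jg_{\lambda'}+\nabla_jg_{\lambda'})\Big].$$
Expand the product, and condition on all copies except the $j$-th. A term with exactly one factor $\nabla_jg$ has expectation zero. A term with exactly two has expectation at most $\rho\iota$ in absolute value.

Any other term is bounded by $2^p\,\mathbb E[A_1A_2A_3]$, where $A_1,A_2,A_3\in[0,2]$ are the absolute values of three such factors. By Hölder's inequality, $\mathbb E[A_1A_2A_3]\le\max_{a\ne b}\mathbb E(A_aA_b)^{3/2}$. Since maximal correlation is preserved by taking copies,
$$\mathbb E(A_aA_b)^{3/2}\le\mathbb EA_a^{3/2}\,\mathbb EA_b^{3/2}+\rho\sqrt{\mathbb EA_a^3\,\mathbb EA_b^3}\le\iota^{3/2}+2\rho\iota .$$
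Thus $|\Theta'(\beta)|=O_p(\rho e^{-\beta}/\beta+N^{-1/2}\beta^{-3/2})$. Integrate from $\beta_0$ to infinity. □

**Algorithm 4** (a tuple). Draw $N$ independent elementary lines $(y^{(j)}_\lambda)_{\lambda\in F}$ and output
$$v_\lambda=\sum_{j=1}^Ny_\lambda^{(j)}+\sum_{j=1}^Ra_{\lambda j}\,\mathbf e_{\lambda j}\qquad(\lambda\in F).$$
Here the $a_{\lambda j}$ are uniform in $F$ and the $\mathbf e_{\lambda j}$ are copies of $\mathbf e$, all independent. We call the second sum the *noise*.

Below, two distributions are $\varepsilon$-close if their total variation distance is at most $\varepsilon$.

**Theorem 3.7.** *Fix an odd prime $p$ and $\varepsilon,\zeta>0$. From a formula $\mathcal I$ one can construct deterministically, in time $2^{O(|\mathcal I|^\zeta)}$, disjoint sets $V_\lambda$ $(\lambda\in\mathbb F_p)$ of equal size and a list $\mathcal E$ of tuples in $\prod_\lambda V_\lambda$ with the following properties.*

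(1) *If $\mathcal I$ is satisfiable, there is a labeling of the vertices by $\mathbb F_p$ such that the labels of a uniform tuple of $\mathcal E$ are $\varepsilon$-close to $(a+\lambda b)_\lambda$, with $a,b$ independent and uniform in $\mathbb F_p$. On each $V_\lambda$, the labels are $\varepsilon$-close to uniform.*

(2) *If $\mathcal I$ is unsatisfiable, then for all functions $\varphi_\lambda:V_\lambda\to[-1,1]$,*
$$\Big|\mathbb E_{(v_\lambda)\in\mathcal E}\prod_\lambda\varphi_\lambda(v_\lambda)-\prod_\lambda\mathbb E_{v\in V_\lambda}\varphi_\lambda(v)\Big|\le\varepsilon .$$

*Proof.* It suffices to obtain errors $O_p(\varepsilon)$ for $\varepsilon\le1/2$. We choose the constants in the following order.

* Put $\varepsilon_1=\varepsilon^{2^s}$, $R=\lceil1/\varepsilon_1\rceil$, $\eta=\varepsilon/R$ and $\Lambda=\lceil\varepsilon^{-2}\rceil$. Corollary 2.2 gives $M\le|\mathcal I|^{C}$ with $C=C(p,\varepsilon)$.
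* Choose $D$ with $3C/D\le\zeta$. This fixes $t$.
* Put $\kappa_1=\lceil(t\Lambda/\varepsilon)^2/\varepsilon_1\rceil$. Obtain $\kappa_2,\dots,\kappa_s$ successively from Lemma 3.4, with error $\varepsilon_1$. These numbers do not depend on $K$.
* Put $N=\Lambda+\lceil\kappa_s/(\varepsilon\delta^{D+1})\rceil$, and choose $\delta$ so that $(\Lambda+D+1)\delta\le\varepsilon$ and $\rho(1+\ln N)\le\varepsilon$. This is possible because $\sqrt\delta\ln(1/\delta)\to0$.
* Take $|K|\ge1/\delta$.

We first prove both properties for the distribution of Algorithm 4.

*Satisfiable case.* Extend the form of Corollary 2.2 to a $K$-linear form $\ell$, and label $v$ by $\mathrm{Tr}\,\ell(v)$. Except with probability $pR\eta=p\varepsilon$, all the noise has label 0. Without the noise, the labels are affine in $\lambda$. It remains to show that their values at $\lambda=0,1$ are nearly uniform in $F^2$.

With probability at least $1-2\delta$, the first line has type $D+1$. The sum then contains an independent summand of the form (6). The form $\ell\circ\Phi$ is nonzero by Lemma 3.1(i). For $a\in F\setminus\{0\}$, the mean of $\psi(a\,\mathrm{Tr}\,\ell(\Phi(x)))$ is the probability that $\ell(\Phi(\cdot,x_2,\dots,x_D))$ vanishes identically. This is at most $D/|K|$. Two entries of (6) have maximal correlation at most $1/|K|$. So every nontrivial Fourier coefficient of the pair of labels has modulus at most $(D+1)/|K|+2\delta=O(\varepsilon)$, as required.

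*Unsatisfiable case.* Let $\varphi_\lambda:\Gamma\to[-1,1]$, and let $f_\lambda(y)$ be the mean of $\varphi_\lambda(y+\text{noise})$. By Lemma 3.3 and Jensen's inequality, $f_\lambda$ is $2p\varepsilon_1$-smooth. Regard it also as a symmetric function of $\mathbf y_\lambda$, through the sum of the entries.

Put $\beta=\Lambda/N$. By Lemmas 3.5 and 3.6, $\mathbb E\prod T_\beta f_\lambda$ is within $O_p(\varepsilon)$ of $\prod\mathbb E\varphi_\lambda(v_\lambda)$. Replacing one factor at a time, it is therefore enough to prove that
$$\mathbb E\Big[(f_\lambda-T_\beta f_\lambda)(\mathbf y_\lambda)\prod_{\lambda'\neq\lambda}g_{\lambda'}(\mathbf y_{\lambda'})\Big]=O_p(\varepsilon)\tag{7}$$
for arbitrary functions $g_{\lambda'}$ bounded by 1.

Realize $T_\beta$ by choosing a random set $S$ of indices and drawing a new elementary line for each. We have $\mathbb E|S|\le\Lambda$. Except with probability $O(\varepsilon)$, three events hold:

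* $|S|\le\Lambda/\varepsilon$, by Markov's inequality;
* all old and new lines indexed by $S$ have type $D+1$, since $\Lambda\delta\le\varepsilon$;
* at least $\kappa_s$ old lines have type 0, by Chebyshev's inequality.

Condition on such a set $S$ and on all the types. Let $S_0$ consist of the first $\kappa_s$ indices of type 0. Let $z$ and $z'$ be the sums of the old and of the new $\lambda$-th entries over $S$. Let $y$ be the sum of the entries over $S_0$, and $w$ the sum over the remaining indices. The first factor of (7) becomes $2h(w+y)$, where
$$h=\tfrac12\big(f_\lambda(z+\cdot)-f_\lambda(z'+\cdot)\big).$$

Now fix all lines outside $S_0$, and the lists underlying those in $S_0$. The lines in $S_0$ form a uniform line in the direct product of the spans of these lists. Summation is a linear surjection from this product onto the sum $V$ of the spans, so it preserves Gowers norms. By **[C]**, the conditional value of (7) is at most $2\|h(w+\cdot)\|_{U^s(V)}$ in absolute value. As $h$, $w$ and $V$ are independent, the average of this bound is at most $2u_s(\kappa_s)^{1/2^s}$.

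Each of $z,z'$ is a sum of at most $t\Lambda/\varepsilon$ independent images of uniform points. Add them one at a time, using Lemma 3.3 and the triangle inequality in $L^2$. This gives
$$u_1(\kappa_1)\le(t\Lambda/\varepsilon)^2\cdot2p/\kappa_1\le2p\varepsilon_1 .$$
Since $h$ is $2p\varepsilon_1$-smooth, Lemma 3.4 yields $u_s(\kappa_s)=O_p(\varepsilon_1)$. This proves (7).

*The explicit instance.* Algorithm 4 makes a bounded number of random choices, each from a set of size $2^{O(m)}$. We may describe them by a uniform element of a set $\Omega$ with $1/\varepsilon\le|\Omega|\le2^{O(m)}$. Let $V_\lambda$ be a copy of $\Omega$, divided into classes according to the value of $v_\lambda$.

To form a tuple of $\mathcal E$, run Algorithm 4. Then, for each $\lambda$, choose a member of the class of $v_\lambda$ by reducing a uniform integer in $\{1,\dots,|\Omega|^2\}$ modulo the size of the class. This choice is $1/|\Omega|$-close to uniform. Let $\mathcal E$ list all outcomes. Labelings of $\Gamma$ lift to $V_\lambda$, and a function on $V_\lambda$ gives a function on $\Gamma$ by averaging over each class. Both properties follow. The running time is $2^{O(m)}|\mathcal I|^{O(1)}$, with $m=O(|\mathcal I|^\zeta)$. □

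**Corollary 3.8.** *Assume (H), and fix an integer $c\ge2\cdot10^5$. No deterministic polynomial-time algorithm achieves the ratio $100\sqrt{\ln c/c}$ for DSP on simple unweighted bipartite graphs with $n=ck$.*

*Proof.* Choose a prime $p$ between $\frac12\sqrt{c\ln c}$ and $\sqrt{c\ln c}$. Put $b=\lceil\ln c\rceil$ and $\alpha=b/p$. Apply Theorem 3.7 with $\varepsilon=2^{-p}$, and let $n_0=|V_\lambda|$.

On the left side put $p^2n_0$ copies of each tuple. On the right side put $|\mathcal E|$ copies of each vertex. Join every copy of a tuple to all copies of its $p$ vertices. If the right side has $n'$ vertices, the left side has $pn'$. Let $W$ be the number of edges and let $k=3\alpha n'$, an integer. Since $p(p+1)\le3bc$, we can add isolated vertices until $n=ck$.

Suppose that $\mathcal I$ is satisfiable, and fix $Y\subset F$ with $|Y|=b$. At most $2\alpha n'$ right vertices have their label in $Y$. Select all of them. An affine function is a constant in $Y$ with probability $\alpha/p$. So at least a fraction $\alpha/p-\varepsilon\ge\alpha/(2p)$ of the left vertices have all their neighbors selected. Select as many of these as possible, up to $\alpha n'$. We obtain at most $k$ vertices and at least $\frac{\alpha}{2p}W$ edges.

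Suppose that $\mathcal I$ is unsatisfiable, and take any $k$ vertices. Let $\varphi_\lambda(v)$ be the fraction of the copies of $v$ that are taken, so that $\sum_\lambda\mathbb E\varphi_\lambda\le3b$. For a tuple, put $Z=\sum_\lambda\varphi_\lambda(v_\lambda)$. Theorem 3.7, applied to the functions $(1+\varphi_\lambda)/2$, gives
$$\mathbb E\,2^Z\le\mathbb E\prod_\lambda(1+\varphi_\lambda)\le e^{3b}+2^p\varepsilon\le2e^{3b}.$$
The chosen left vertices lie in a set of exactly $k$ left vertices, of density $3b/p^2=3\alpha/p$. By Jensen's inequality, the mean of $Z$ on that set is at most
$$\log_2\frac{2e^{3b}p^2}{3b}\le3b\log_2e+\log_2c\le6b .$$
The number of induced edges is therefore at most $\frac{3\alpha}p\cdot\frac{6b}p\,W$.

The quotient of the two bounds is $36b/p<100\sqrt{\ln c/c}$. An algorithm with the stated ratio would thus decide $\mathcal I$ in time $2^{O(|\mathcal I|^\zeta)}$, for every $\zeta>0$. □

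The same proof excludes randomized algorithms if (H) is assumed for randomized algorithms.

## 4. Application to hypergraphs and comparisons

In the DENSEST $k$-SUBHYPERGRAPH problem, each hyperedge has $r$ vertices and a nonnegative weight. One seeks $k$ vertices containing the largest total weight. Ghoshal and Lee (2022) exclude a ratio of order $r^3c^{1-r}\log c$ for $c>2^r$, under the Small-Set Expansion Hypothesis. Theorem 3.7 gives a bound for all $r$ and $c$ under (H).

**Corollary 4.1.** *Assume (H), and fix integers $r,c\ge2$. No deterministic polynomial-time algorithm achieves the ratio $5\max(r,c)\,c^{1-r}$ on weighted $r$-uniform hypergraphs with $n=ck$.*

*Proof.* Take a prime $p$ with $\max(r,c)<p<2\max(r,c)$. Apply Theorem 3.7, adding a dummy random choice so that $c$ divides $|V_\lambda|$. Keep $r$ of the sets $V_\lambda$, and weight each hyperedge by its frequency in $\mathcal E$.

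Let $b=\lfloor p/c\rfloor$, so that $\frac1{2c}\le\frac bp<\frac1c$. In the satisfiable case, for small $\varepsilon$, the vertices carrying one of $b$ fixed labels number at most $k$. They contain weight at least $\frac1{2cp}-\varepsilon$. In the other case, any $k$ vertices contain weight at most $c^{-r}+\varepsilon$, by the inequality of arithmetic and geometric means. For small $\varepsilon$, the quotient is below $5\max(r,c)c^{1-r}$. □

For $r\ge c$ this is tight up to an absolute constant. We adapt to the cardinality constraint the rounding by small Gaussian biases of Charikar et al. (2009). For constraint satisfaction without a cardinality constraint, the corresponding bounds are due to Makarychev and Makarychev (2014) and Chan (2016).

**Theorem 4.2.** *For fixed integers $r\ge c\ge2$, a randomized polynomial-time algorithm achieves the expected ratio $\Omega(rc^{1-r})$ on weighted $r$-uniform hypergraphs with $n=ck$. The implied constant is absolute. Under the randomized version of (H), the best ratio is therefore $\Theta(rc^{1-r})$.*

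*Proof.* Put $\alpha=1/c$. Use vectors $u_0$, $u_v$ for vertices $v$, and $z_A$ for hyperedges $A$. Maximize the weighted sum of the $y_A$ subject to
$$|u_0|=1,\qquad \sum_vu_v=ku_0,\qquad y_v=|u_v|^2=\langle u_v,u_0\rangle,$$
$$y_A=|z_A|^2=\langle z_A,u_0\rangle=\langle z_A,u_v\rangle\quad(v\in A).$$
This is a semidefinite relaxation. Fix $A$, and put $B=\sum_{v\in A}y_v/(\alpha r)$ and $\tau=\sqrt{ry_A/\alpha}$. The algorithm chooses one of two vectors $x\in[0,1]^n$, with equal probability.

The first is $x_v=\alpha(1-\frac1r)+\frac{y_v}r$. Its coordinates add up to $k$. Since $y_v\le1\le\alpha r$, we have $x_v\ge\alpha(1-\frac1r)2^{y_v/(\alpha r)}$. Thus $\prod_{v\in A}x_v\ge\alpha^r2^B/4$.

For the second, let $g$ be a standard Gaussian vector and put $\xi_v=\langle g,u_v-\alpha u_0\rangle/\sqrt{\alpha r}$. Then $\sum_v\xi_v=0$ and $\mathbb E\xi_v^2\le(y_v+\alpha)/(\alpha r)$. Set $x_v=\alpha(1+\bar\xi_v)$, where $\bar\xi_v$ is $\xi_v$ truncated to $[-\frac12,\frac12]$. We have $|\bar\xi_v-\xi_v|\le\xi_v^2/2$ and $\ln(1+\bar\xi_v)\ge\xi_v-2\xi_v^2$.

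Projection on $z_A$ shows that $\sum_{v\in A}\xi_v$ has standard deviation at least $\tau/2$. So it is at least $\tau/2$ with probability at least $0.15$. By Markov's inequality, each of the bounds
$$\sum_{v\in A}\xi_v^2\le20(B+1),\qquad\sum_vx_v\le(1+20/r)k$$
fails with probability at most $0.05$. With probability at least $0.05$, all three events hold, and then $\prod_{v\in A}x_v\ge\alpha^r\exp(\tau/2-40B-40)$.

If $B\ge\tau/160$, the first vector gives a product $\Omega(\alpha^r\tau^2)$. Otherwise the second does so with constant probability. Note that $\alpha^r\tau^2=r\alpha^{r-1}y_A$.

Finally, select each vertex independently with probability $x_v/(1+21/r)$. This loses a factor at most $e^{21}$ in the product. Suppose that $\sum x_v\le(1+20/r)k$ and that $k$ exceeds a suitable constant depending on $r$. Given that $A$ is selected, Chebyshev's inequality shows that at most $k$ vertices are selected with probability at least $1/2$. Complete the selection to $k$ vertices, or output any $k$ vertices if it is too large. For bounded $k$, enumerate all solutions. Summing over $A$ gives the ratio, and Corollary 4.1 gives the last assertion. □

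Table 1 compares the bounds for graphs. The Small-Set Expansion Hypothesis gives a stronger conclusion than Corollary 3.8. Among the listed bounds based on the worst-case hardness of SAT, only ours decreases with $c$.

| Source | Kind | Ratio | Assumption |
|---|---|---|---|
| Billionnet and Roupin (2008) | algorithm | $8/(9c)$ | none |
| Ghoshal and Lee (2022) | algorithm | $\Omega(\log c/c)$ | none |
| Khot (2006) | hardness | a constant below 1 | randomized (H) |
| Rashkovits (2026), $c=2$ | hardness | a constant below 1 | P ≠ NP, via a cited preprint |
| Ghoshal and Lee (2022) | hardness | $O(\log c/c)$ | Small-Set Expansion |
| Corollary 3.8, $c\ge2\cdot10^5$ | hardness | $100\sqrt{\ln c/c}$ | (H) |

TABLE 1. *Bounds for DSP with $n=ck$*

## 5. Conclusion

Under (H), every polynomial-time algorithm for DSP with $n=ck$ loses a factor $\Omega(\sqrt{c/\log c})$. The polynomial dependence on $c$ is thus a property of the problem, and not only of its linear relaxation. For weighted hypergraphs with $r\ge c$, the same construction determines the best ratio up to a constant, under the randomized version of (H).

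Two questions are left open. The first is whether (H) can be replaced by P ≠ NP. Our reduction is subexponential because it uses a code that is locally decodable with a bounded number of queries. The second is whether the exponent $1/2$ can be raised towards 1. Fewer degrees of freedom cannot be expected in Theorem 3.7, since a correlation between two labels can be detected by approximating a cut norm (Alon and Naor 2006). A different kind of reduction seems to be needed.
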